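# SELF-MODELING NONLINEAR REGRESSION WHEN ONLY THE NUMBER OF PARAMETERS IS KNOWN

Claude

*Autonomous unpublished manuscript*

We consider samples of curves $Y_{ij}=f(t_{ij},\theta_i)+\text{error}$. The parameters $\theta_i$ have an unknown distribution with compact support in $\mathbb R^d$, and $f$ is only known to be continuous and to give different curves for different parameters. We ask when a fitted model with $p$ parameters can be made to converge, uniformly on its parameter cube, to an exact model in which the individual parameters are identified. There is a sharp threshold $p(d)$, which we characterize topologically. For $p\ge p(d)$, under mild conditions on errors and design, one procedure is strongly consistent for every such population as the numbers of curves and of observations per curve increase. For $p<p(d)$ and normal errors, every procedure fails on a residual set of model functions. We prove that $p(d)=2d$ for $d=1,2,3,4,7,8$, and that $3d/2\le p(d)\le 2d$ for all $d$. Prior bounds on the moduli of continuity of the model and its inverse either lower the threshold to $d$ or do not lower it at all.

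*AMS subject classifications.* Primary 62J02; secondary 62G20, 62R10.

*Key words and phrases.* Self-modeling, universal consistency, overparametrization, Borsuk–Ulam theorem.

**1. Introduction.** Suppose that one process is followed over time in each of $n$ individuals, giving the measurements

$$Y_{ij}=X_i(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,T_i. \tag{1}$$

The $t_{ij}$ are known points of a compact interval $J$, and the curves $X_i$ are continuous. It is often believed that a few characteristics account for all differences between individuals, so that

$$X_i(t)=f(t,\theta_i),\qquad \theta_i\in\mathbb R^d. \tag{2}$$

Self-modeling regression, which goes back to Lawton, Sylvestre and Maggio (1972), estimates the model function $f$ together with the $\theta_i$.

The general theory is due to Kneip and Gasser (1988). They prove strong consistency when three things are supplied in advance: a class of functions that identifies the model, a normalization that selects one of its equivalent parametrizations, and a compact set containing $f$. They argue that without structural knowledge no method can produce a suitable model with interpretable parameters, because (2) does not determine $f$.

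Later work has refined the theory under structural or geometric assumptions. Kneip (1994) treats models that are linear in $\theta$. Kneip and Engel (1995) and Bigot and Gendre (2013) treat shape-invariant models. Chen and Müller (2012) regard the curves as points of a smooth manifold. Manifold estimation uses conditions such as positive reach or finite length [Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012), Delattre and Fischer (2019)].

This leaves open what can be done with (2) alone. Nonuniqueness does not settle the question, since a procedure might choose one of the equivalent models by itself and converge to that one. We show that this is possible for all continuous models with identified parameters, but only if more than $d$ parameters are fitted. Here convergence means uniform convergence on the parameter cube. For $d\le4$, exactly $2d$ parameters are necessary and sufficient.

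*One parameter.* For $d=1$ the curves may form an arc in $C(J)$. What looks like one strand at the present resolution can later prove to be three strands of a tightly folded arc. A fit with one parameter must then be changed by a large amount. Later still, the three strands can prove to be a single strand that oscillates between them, and this can recur indefinitely. A fit with two parameters can lay the strands side by side, so each discovery requires only a small correction.

*Several parameters.* In higher dimensions the sheets of a fold can exchange places, and separating them requires more room. The obstruction is present even when the parameters fill a cube, so that an exact model with $d$ parameters exists. It therefore differs from the known topological obstructions to autoencoding [see Kvalheim and Sontag (2024)], which concern the existence of a representation.

Section 2 states the problem. Section 3 describes the estimation procedure, and Section 4 contains the main results. Proofs are given in the Appendix.

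**2. Models and identification.** Let $\mathscr B=C(J)$. A continuous function on $J\times S$ is regarded as a map from $S$ into $\mathscr B$, and $\|\cdot\|$ always denotes a supremum norm. An *embedding* is a continuous one-to-one map on a compact set. We write $Q=[0,1]^d$ and $D=[0,1]^p$.

ASSUMPTION 1. The $\theta_i$ are i.i.d. Their distribution $F$ has compact support $S\subset\mathbb R^d$, and $f:S\to\mathscr B$ is an embedding.

We call $(f,F)$ a *population* and write $K=f(S)$ for its set of curves. Since $S$ is arbitrary, $d$ need only be an upper bound for the number of parameters.

ASSUMPTION 2. At stage $m$ we observe (1) for $i\le n_m$ and $j\le T_{i,m}$, where $n_m\to\infty$ and $\inf_iT_{i,m}\to\infty$.

(i) The errors are independent with mean $0$ and $E\varepsilon_{ij}^2\le c_i$, where $\sum_{i\le n}c_i\le cn$ for some $c$ and all $n$.

(ii) For each interval $I\subset J$ of positive length there is a $\gamma>0$ such that $\inf_i\#\{j\le T:t_{ij}\in I\}\ge\gamma T$ for all large $T$.

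These are the conditions of Kneip and Gasser on errors and design, without their fourth moments. The design and sample sizes are fixed throughout. By *normal errors* we mean i.i.d. $N(0,1)$ errors that are independent of the $\theta_i$.

DEFINITION 1. A map $f^*\in C(D,\mathscr B)$ is a *model for $K$* if every $x\in K$ equals $f^*(\vartheta)$ for exactly one $\vartheta\in D$.

By compactness, $(f^*)^{-1}\circ f$ is then an embedding of $S$ into $D$. The new parameters $\theta_i^*=(f^*)^{-1}(X_i)$ are thus a homeomorphic transform of the $\theta_i$.

DEFINITION 2. A *procedure with $p$ parameters* is a sequence of estimators $\hat f_m\in C(D,\mathscr B)$. It is *consistent* at $(f,F)$ if $\|\hat f_m-f^*\|\to0$ in probability for some, possibly random, model $f^*$ for $K$.

It is *strongly consistent* if $f^*$ is nonrandom and the following hold with probability 1. Here $\hat\theta_{i,m}$ minimizes $\sum_j(Y_{ij}-\hat f_m(t_{ij},\vartheta))^2$ over $\vartheta\in D$.

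(a) $\|\hat f_m-f^*\|\to0$.

(b) $\hat\theta_{i,m}\to\theta_i^*$ for each $i$.

(c) $n_m^{-1}\#\{i\le n_m:|\hat\theta_{i,m}-\theta_i^*|\ge\eta\}\to0$ for each $\eta>0$.

Properties (a)–(c) correspond to the three conclusions of Kneip and Gasser's theorem. There are two differences: the parametrization is left to the procedure, and (a) covers the whole cube over which individual curves are fitted.

STATEMENT OF THE PROBLEM. *Given $d$, for which $p$ is there a procedure with $p$ parameters that is consistent at every population?*

The answer depends on the following notion.

DEFINITION 3. A *fold* is a continuous map $\varphi:Q\to Q$ that fixes every boundary point. A nonempty set $\mathscr E$ of embeddings $Q\to D$ is *foldable* if $e\circ\varphi$ is a uniform limit of members of $\mathscr E$ for every $e\in\mathscr E$ and every fold $\varphi$. The least $p$ for which a foldable set exists is denoted by $p(d)$.

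Adding zero coordinates shows that foldable sets exist for all $p\ge p(d)$.

**3. The estimation procedure.** For a compact set $\mathscr C\subset C(Q,\mathscr B)$ and $\delta\ge0$, consider the hypothesis

$$H(\mathscr C,\delta):\quad\text{for some }g\in\mathscr C,\quad \sup_{x\in K}\operatorname{dist}(x,g(Q))\le\delta.$$

Divide $J$ into $2^\ell$ equal intervals, called intervals of level $\ell$. Let $\ell_m$ be the largest $\ell\le n_m$ such that each of the first $\ell$ individuals has at least $4^\ell$ design points in each of these intervals. By Assumption 2, $\ell_m\to\infty$.

At stage $m$ we *accept* $H(\mathscr C,\delta)$ if there are $g\in\mathscr C$ and $u_i\in Q$ such that

$$\Big|\operatorname*{ave}_{j:\,t_{ij}\in I}\big(Y_{ij}-g(t_{ij},u_i)\big)\Big|\le\delta+1/\ell_m \tag{3}$$

for all $i\le\ell_m$ and all intervals $I$ of level $\ell_m$.

These tests guide a search through a fixed tree. Each node has a finite or countable list of children. Each node $\nu$ other than the root carries a hypothesis of the above form and a function $f_\nu\in C(D,\mathscr B)$. A node is called *true* if its hypothesis is true.

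ALGORITHM.

START: *Begin at the root.*

ITERATION STEP: *Move to the first child whose hypothesis is accepted.*

STOPPING CONDITION: *Stop after $m$ steps, or earlier if no child is accepted. Set $\hat f_m=f_\nu$ for the last node $\nu$ reached, and $\hat f_m=0$ if this is the root.*

PROPOSITION 1. *Let Assumptions 1 and 2 hold. Suppose that the root and every true node have a true child, and that $\|f_{\nu'}-f_\nu\|\le2^{-k}$ whenever $\nu'$ descends from a node $\nu$ of depth $k\ge1$. Let $\nu_1,\nu_2,\dots$ be the path that always takes the first true child. Then $\hat f_m\to f^*:=\lim_k f_{\nu_k}$ almost surely. If $f^*$ is a model for $K$, the procedure is strongly consistent.*

REMARK. Tests that err only finitely often were studied by Cover (1973) and Dembo and Peres (1994). Selection by successive refinement is the device of Kuratowski and Ryll-Nardzewski (1965). The difficulty here is to build a tree in which a true node can always be refined by a small change, whatever the finer structure of $K$ may be.

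**4. Consistency.** Let $\mathscr F$ be the set of distributions on $Q$ with a density bounded away from $0$ and $\infty$. A subset of the Banach space $C(Q,\mathscr B)$ is *meager* if it is a countable union of nowhere dense sets, and *residual* if its complement is meager. The embeddings form a residual set.

THEOREM 1. *Let Assumption 2 hold.*

(a) *If $p\ge p(d)$, there is a procedure with $p$ parameters that is strongly consistent at every population satisfying Assumption 1. Its limit $f^*$ is an embedding of $D$ and depends on the population only through $K$.*

(b) *Let $p<p(d)$ and let the errors be normal. For any procedure with $p$ parameters, the embeddings $f:Q\to\mathscr B$ such that the procedure is consistent at $(f,F)$ for all $F\in\mathscr F$ form a meager set.*

THEOREM 2. *For every $d$, $\lceil3d/2\rceil\le p(d)\le2d$. For $d=1,2,3,4,7,8$, $p(d)=2d$.*

EXAMPLE. The shape-invariant model $\theta^{(1)}z((t-\theta^{(3)})/\theta^{(2)})+\theta^{(4)}$ has four parameters. One procedure with eight parameters is strongly consistent for this model and for every other continuous model with at most four identified parameters of compact support. It need not be told which model holds. No procedure with seven parameters has this property.

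We next determine which information about smoothness removes the need for extra parameters. Let $\Omega$ be any set of nondecreasing positive sequences $L=(L_j)$. Let $M_\Omega$ consist of all $f\in C(Q,\mathscr B)$ such that, for some $L\in\Omega$ and all large $j$,

$$\begin{aligned}|f(t,u)-f(t',u')|&\le2^{-j}+L_j(|t-t'|+|u-u'|),\\ |u-u'|&\le2^{-j}+L_j\|f(u)-f(u')\|\end{aligned} \tag{4}$$

for all $t,t',u,u'$. These inequalities bound the moduli of continuity of $f$ and its inverse, and every embedding satisfies them for some $L$. Call $\Omega$ *dominated* if there is one sequence $L^*$ such that each $L\in\Omega$ has $L_j\le L_j^*$ for all large $j$.

THEOREM 3. *Let Assumption 2 hold.*

(a) *If $\Omega$ is dominated, some procedure with $d$ parameters is strongly consistent for all $f\in M_\Omega$ and all $F$ on $Q$. The same holds with $M_\Omega$ replaced by any countable union of compact sets of embeddings.*

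(b) *If $\Omega$ is not dominated and the errors are normal, a procedure that is consistent for all $f\in M_\Omega$ and $F\in\mathscr F$ has at least $p(d)$ parameters.*

With $L_j^*=2^{j^2}$, part (a) covers all models that are Hölder continuous with Hölder continuous inverse, with unknown exponents and constants. No identifying class or normalization is required. Part (b) shows that, among assumptions of the form (4), countable compactness in the sense of part (a) is also necessary for estimation with $d$ parameters.

Our last result shows that the bound $d$ cannot be learned from the data. It also shows that for $d=1$ the obstruction does not depend on uniform convergence.

PROPOSITION 2. *Let the errors be normal and the parameters uniformly distributed on a cube.*

(a) *Suppose that estimators $\hat p_m$ satisfy $P(\hat p_m\ge d)\to1$ for every $d$ and every embedding of $[0,1]^d$. Then for a residual set of embeddings of $[0,1]$, $\hat p_m$ is not bounded in probability.*

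(b) *For $d=1$, no rule determines with probability tending to 1, for every embedding $f$, which of $\theta_1,\theta_2,\theta_3$ lies between the other two.*

REMARKS. (a) In Proposition 2(b) the model is identified up to the reflection $\theta\mapsto1-\theta$. Identifiability alone therefore does not make self-modeling possible.

(b) The upper bound in Theorem 2 uses the graph construction by which Isbell (1959) embedded inverse limits of compact subsets of $\mathbb R^d$ in $\mathbb R^{2d}$. Double coverings are classical obstructions to approximation by embeddings; see Sieklucki (1969) and Melikhov (2004). We give a direct proof of the version needed here.

(c) The link between consistency and Baire's classification goes back to Le Cam and Schwartz (1960). The waiting argument for Theorem 3(b) is modeled on one of Kurtz (1983).

**5. Conclusions.** A bound on the number of parameters is enough prior information to estimate a continuous model with identified parameters. The cost is that more parameters must be fitted than the population has, exactly twice as many when $d\le4$. Theorem 3 describes the smoothness information that removes this cost.

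The procedure establishes what is possible. It comes with no rate of convergence and is not meant for computation. Its parameters are fixed by an arbitrary enumeration, so giving them a subject-matter meaning still requires outside knowledge. We have not determined $p(d)$ for $d=5,6$ or $d\ge9$. Nor do we know how many parameters are needed for $d\ge2$ if uniform convergence on the parameter cube is replaced by a weaker requirement.

## APPENDIX

PROOF OF PROPOSITION 1. For independent centered variables $\xi_j$ with variances at most $v$, Doob's inequality on dyadic blocks gives

$$E\sup_{T\ge N}\Big(T^{-1}\sum_{j\le T}\xi_j\Big)^2\le16v/N. \tag{5}$$

STEP 1. *Almost surely, each test errs only finitely often.*

For $i\le\ell$ and $I$ of level $\ell$, consider the averages of the first $N$ errors of individual $i$ in $I$, for all $N\ge4^\ell$. By (5), the probability that any of these averages exceeds $1/\ell$ in absolute value is at most $16c\ell^32^{-\ell}$. Almost surely this happens for only finitely many $\ell$, and the $X_i$ form a dense subset of $K$. On this event every true hypothesis is eventually accepted.

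Conversely, suppose that $H(\mathscr C,\delta)$ is accepted infinitely often. Along a subsequence the functions in (3) converge to some $g\in\mathscr C$, and the points converge to some $u_i$ for every $i$. Apply (3) to the intervals containing a given $t$. By continuity, $|X_i(t)-g(t,u_i)|\le\delta$. Since the $X_i$ are dense in $K$, the hypothesis is true.

STEP 2. *Convergence of $\hat f_m$.*

For each $k$, the search passes through $\nu_k$ once $m\ge k$ and finitely many specified tests are correct. Then $\|\hat f_m-f^*\|\le2^{1-k}$.

STEP 3. *Convergence of the parameters.*

This step follows the plan of Kneip and Gasser's Lemmas A and B. Write $\langle\cdot,\cdot\rangle_i$ and $|\cdot|_i$ for the averaged inner product and norm over the design of individual $i$ at stage $m$. Fix $\delta\in(0,1)$, and choose $\ell$ so that every $f^*(\vartheta)$ oscillates by at most $\delta$ on intervals of level $\ell$. With $I$ running over these intervals, put

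$$U_i(N)=\sup_{T\ge N}\frac1T\bigg(\sum_I\Big|\sum_{j\le T,\,t_{ij}\in I}\varepsilon_{ij}\Big|+\Big|\sum_{j\le T}\big(|\varepsilon_{ij}|-E|\varepsilon_{ij}|\big)\Big|\bigg).$$

Let $m$ be so large that $\|\hat f_m-f^*\|\le\delta$ and $\inf_iT_{i,m}\ge N$. Then $\hat f_m(\hat\theta_{i,m})-\hat f_m(\theta_i^*)$ is within $4\delta$ of a step function of level $\ell$ bounded by $2\|f^*\|$. The least-squares property gives

$$\begin{aligned}|X_i-\hat f_m(\hat\theta_{i,m})|_i^2&\le\delta^2+2\big\langle\varepsilon_i,\hat f_m(\hat\theta_{i,m})-\hat f_m(\theta_i^*)\big\rangle_i\\&\le\delta^2+8\delta\sqrt{c_i}+(8+4\|f^*\|)U_i(N).\end{aligned}$$

By (5), $EU_i(N)^2\le C_\ell c_i/N$, so $U_i(N)\downarrow0$ almost surely as $N\to\infty$. Since $\sum c_i/i^2<\infty$, Kolmogorov's strong law also gives

$$\limsup_n\ n^{-1}\sum_{i\le n}U_i(N)\le(C_\ell c/N)^{1/2}\quad\text{a.s.}$$

Let $N\to\infty$ and then $\delta\to0$. It follows that $q_{i,m}=|X_i-f^*(\hat\theta_{i,m})|_i^2$ tends to $0$ almost surely, both for each $i$ and on average over $i\le n_m$.

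Given $\eta>0$, Definition 1 and compactness give a $\beta>0$ such that $\|x-f^*(\vartheta)\|\ge2\beta$ whenever $x\in K$ and $|\vartheta-(f^*)^{-1}(x)|\ge\eta$. By equicontinuity, $|x-f^*(\vartheta)|\ge\beta$ then holds on some interval of a fixed level. By Assumption 2(ii) there is a $\gamma>0$ such that, for large $m$ and all $i$, $|\hat\theta_{i,m}-\theta_i^*|\ge\eta$ implies $q_{i,m}\ge\gamma\beta^2$. This proves (b) and (c) of Definition 2. □

Theorem 1(a) rests on two lemmas. The first is a standard general position fact.

LEMMA A. *Let $h\in C(D,\mathscr B)$, let $A\subset D$ be compact and nonempty, and let $h_0:A\to\mathscr B$ be an embedding with $\|h_0-h\|<\varepsilon$ on $A$. Then $h_0$ extends to an embedding $h'$ of $D$ with $\|h'-h\|<\varepsilon$.*

PROOF. By Dugundji (1951), $h_0-h$ extends continuously to $D$ with values in the convex hull of its range. This gives an extension $h_1$ of $h_0$ with $\|h_1-h\|<\varepsilon$.

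The linear span of $h_1(D)$ is a countable union of compact sets, and it remains so when finitely many dimensions are added. By Baire's theorem it has infinite codimension in $\mathscr B$. Choose $v_0,\dots,v_p$ linearly independent modulo this span, and set

$$h'(\vartheta)=h_1(\vartheta)+\tau\operatorname{dist}(\vartheta,A)\Big(v_0+\sum_r\vartheta^{(r)}v_r\Big)$$

with $\tau>0$ small. If $h'(\vartheta)=h'(\vartheta')$, the two distances to $A$ agree. If they are positive, the coefficients of the $v_r$ give $\vartheta=\vartheta'$. If they vanish, the injectivity of $h_0$ does. □

Taking $A$ to be a point shows that the embeddings of any cube are dense. They are the intersection of the open sets of maps that separate all pairs at distance at least $1/k$, so they form a residual set.

LEMMA B. *Let $\mathscr E$ be foldable, let $e\in\mathscr E$, and let $h:D\to\mathscr B$ be an embedding. For every $\varepsilon>0$ there is a $\delta>0$ with the following property. If a population satisfies Assumption 1 and $H(\{h\circ e\},\delta)$, then $K\subset h'(e'(Q))$ for some $e'\in\mathscr E$ and some embedding $h'$ with $\|h'-h\|<\varepsilon$.*

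PROOF. By Tietze's theorem, $(h\circ e)^{-1}$ extends to a continuous map $r:\mathscr B\to Q$. The open set $\{x:\|h(e(r(x)))-x\|<\varepsilon\}$ contains the compact set $h(e(Q))$. Hence it contains the closed $\delta$-neighborhood of this set for some $\delta>0$. This $\delta$ does not depend on the population.

An affine change of parameters leaves $K$ unchanged, so we may assume that $S$ lies in the interior of $Q$. Then $r\circ f$ extends from $S$ to a fold $\varphi$, and $\|h\circ e\circ\varphi-f\|<\varepsilon$ on $S$. Since $\mathscr E$ is foldable, some $e'\in\mathscr E$ satisfies $\|h\circ e'-f\|<\varepsilon$ on $S$. Apply Lemma A with $A=e'(S)$ and $h_0=f\circ(e')^{-1}$. □

PROOF OF THEOREM 1(a). Fix a foldable set $\mathscr E$. A node of depth $k$ is a quadruple $(h,e,\varepsilon,\delta)$. Here $h$ is an embedding of $D$, $e\in\mathscr E$, and

$$0<\varepsilon\le2^{-k-1},\qquad4\varepsilon<\min\{\|h(\vartheta)-h(\vartheta')\|:|\vartheta-\vartheta'|\ge1/k\}. \tag{6}$$

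The number $\delta\le\varepsilon$ is as in Lemma B. The node carries the function $h$ and the hypothesis $H(\{h\circ e\},\delta)$.

The candidates for its children are all quadruples $(h',e',\varepsilon',\delta')$ of depth $k+1$ with $\|h'-h\|<\varepsilon$ and $\varepsilon'\le\varepsilon/2$. For the root, all quadruples of depth 1 are candidates. Associate with each candidate the open ball of radius $\delta'$ about $h'\circ e'$. Since $C(Q,\mathscr B)$ is separable, countably many of these balls have the same union as all of them. The corresponding candidates, in some order, are the children.

At a true node, Lemma B gives a candidate with $K\subset h'(e'(Q))$. At the root such a candidate is given by Lemma A, applied to $f\circ(e')^{-1}$ with any $e'\in\mathscr E$, with $S$ rescaled into $Q$ and $\varepsilon$ large. The map $h'\circ e'$ lies in the ball of some child, and that child is true. All descendants of a node carry functions within $2\varepsilon\le2^{-k}$ of $h$. Thus Proposition 1 applies.

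Let $(h_k,e_k,\varepsilon_k,\delta_k)$ be the path of first true children. It depends only on $K$. Since $\|f^*-h_k\|\le2\varepsilon_k$, (6) shows that $f^*$ is one-to-one. Every point of $K$ is within $3\varepsilon_k$ of the compact set $f^*(D)$ for every $k$, so $K\subset f^*(D)$. Hence $f^*$ is a model for $K$. □

For the impossibility results the errors are normal. Let $P^m_{f,F}$ be the law of the data at stage $m$. It is defined for every continuous $f$, and it depends continuously on $f$ in total variation. The next lemma shows that a folded model can be imitated by an unfolded one.

LEMMA C. *Let $Q'$ be a cube of any dimension, and let a continuous map $\varphi:Q'\to Q$ carry a distribution $F'$ to $F\in\mathscr F$. Let $f_0\in C(Q,\mathscr B)$ and $f'\in C(Q',\mathscr B)$ satisfy $\|f'-f_0\circ\varphi\|<\varepsilon$. For each $m$ there are maps $f\in C(Q,\mathscr B)$ with $\|f-f_0\|<\varepsilon$ for which $P^m_{f,F}$ is arbitrarily close to $P^m_{f',F'}$ in total variation.*

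*This remains true if, for a fixed partition of $Q$ into finitely many boxes, we also record the box containing $\theta_i$ in the first experiment and $\varphi(\theta_i)$ in the second.*

PROOF. Partition $Q$ into small boxes $A$, and partition $Q'$ into small boxes $E$ with points $u_E\in E$. Since $F$ has a density, each $A$ can be cut into slabs $A_E$ with $F(A_E)=F'(E\cap\varphi^{-1}A)$. By Tietze's theorem there is a continuous $\psi:Q\to Q'$ that equals $u_E$ on each $A_E$, apart from a set of arbitrarily small measure.

As the meshes and the exceptional measure tend to $0$, the law of $(a,\psi(a))$ under $F$ converges weakly to the law of $(\varphi(u),u)$ under $F'$. Put

$$b=f'-f_0\circ\varphi,\qquad f=f_0+b\circ\psi.$$

Then $\|f-f_0\|<\varepsilon$. In both experiments the curve of an individual is $f_0(a)+b(u)$, where the pair $(a,u)$ has the respective law.

At any point, the density of this individual's observations is the integral of a bounded continuous function of $(a,u)$. The densities therefore converge pointwise, and Scheffé's theorem gives convergence in total variation. Recording a box multiplies the integrand by an indicator whose discontinuities have measure $0$ under the limit law, so the same argument applies. □

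PROOF OF THEOREM 1(b). Suppose that a procedure with $p$ parameters is consistent for all $F\in\mathscr F$ and all $f$ in a nonmeager set $M$ of embeddings. We construct a foldable set, which shows that $p\ge p(d)$.

STEP 1. *Localization.*

There is a ball, with center $f_1$ and radius $2\rho$, such that $M$ is nonmeager in each of its nonempty open subsets. Choose a cube $Q_0$ in the interior of $Q$ such that $f_1(Q_0)$ lies in an open ball $V\subset\mathscr B$ of radius $\rho$. Let $U$ be the set of all $f$ such that $f(Q_0)\subset V$ and $\|f-f_1\|<\rho$ on the closure of $Q\setminus Q_0$. This is a nonempty open subset of the original ball. Thus $M\cap R$ is dense in $U$ whenever $R$ is residual in $U$.

From now on folds are folds of $Q_0$, extended to $Q$ by the identity. If $f\in U$ and $\varphi$ is a fold, then $f\circ\varphi\in U$.

Call a fold *regular* if it is affine and nonsingular on each simplex of a triangulation of $Q_0$. Regular folds are dense. To see this, interpolate a given fold on a fine triangulation and perturb the images of the interior vertices. Each determinant is a polynomial in these images, and it is nonzero at the identity.

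Every fold is onto, because a cube does not retract onto its boundary. Let $\varphi$ be regular, let $F\in\mathscr F$ have density $w$, and let $N(a)$ be the number of preimages of $a$. The density

$$w(\varphi(u))\,|\det\varphi'(u)|\,/\,N(\varphi(u))$$

defines an $F'\in\mathscr F$ that $\varphi$ carries to $F$.

STEP 2. *The parametrizations that the procedure typically produces.*

For $f\in M$ and $F\in\mathscr F$, let $g$ be the restriction of $(f^*)^{-1}\circ f$ to $Q_0$. It is a possibly random embedding of $Q_0$ into $D$. Call a set $\mathscr E$ of such embeddings *typical* if for each $F\in\mathscr F$ there is a set $R_F$, residual in $U$, such that $g\in\mathscr E$ almost surely whenever $f\in M\cap R_F$.

The set of all embeddings is typical, countable intersections of typical sets are typical, and typical sets are nonempty. Let $\mathscr E$ be the intersection of all typical sets that are relatively closed in the space of embeddings. By separability it is a countable intersection of such sets, so it is typical. The set

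$$\mathscr E'=\{e\in\mathscr E:e\circ\varphi\in\overline{\mathscr E}\text{ for every fold }\varphi\},$$

with closure taken in $C(Q_0,D)$, is also relatively closed. If it is typical, then $\mathscr E'=\mathscr E$, and $\mathscr E$ is foldable once $Q_0$ is identified with $Q$.

STEP 3. *$\mathscr E'$ is typical.*

Fix $F\in\mathscr F$ and a regular fold $\varphi$, and take $F'$ from Step 1. Put

$$\Delta_m(f)=\inf_{e\in\mathscr E}\ \sup_{u\in Q_0}\|\hat f_m(e(u))-f(u)\|.$$

Let $O_k$ be the set of $f\in U$ such that

$$P^m_{f,F}\{\Delta_m(f\circ\varphi)<1/k\}>1-2^{-k}\quad\text{for some }m\ge k.$$

This set is open, because $\Delta_m$ is Lipschitz and $P^m_{f,F}$ is continuous in $f$.

To see that it is dense in $U$, take $f_0\in U$ and $\varepsilon<1/(3k)$ so small that the $\varepsilon$-ball about $f_0$ lies in $U$. Since $f_0\circ\varphi\in U$, there is an $f'\in M\cap R_{F'}$ within $\varepsilon$ of $f_0\circ\varphi$. The procedure is consistent at $(f',F')$, and the resulting $g$ lies in $\mathscr E$ almost surely. Hence for some $m\ge k$,

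$$P^m_{f',F'}\{\Delta_m(f')<\varepsilon\}>1-2^{-k}.$$

By Lemma C the same event has probability greater than $1-2^{-k}$ under $P^m_{f,F}$, for some $f$ with $\|f-f_0\|<\varepsilon$. Since $\|f'-f\circ\varphi\|<2\varepsilon$, this $f$ belongs to $O_k$.

Now let $f\in M\cap\bigcap_kO_k$, with corresponding stages $m_k\ge k$. By the Borel–Cantelli lemma, $\Delta_{m_k}(f\circ\varphi)\to0$ almost surely. Along a subsequence we also have $\hat f_{m_k}\to f^*$ almost surely. Thus there are $e_k\in\mathscr E$ with $f^*\circ e_k\to f\circ\varphi$ uniformly on $Q_0$.

If $u_k\to u$ and $e_k(u_k)\to\vartheta$ along a further subsequence, then $f^*(\vartheta)=f(\varphi(u))$. Definition 1 forces $\vartheta=g(\varphi(u))$. By compactness, $e_k\to g\circ\varphi$ uniformly, so $g\circ\varphi\in\overline{\mathscr E}$ almost surely.

Finally, intersect $R_F$ with the sets $\bigcap_kO_k$ for a countable dense family of regular folds. Since $g\circ\varphi$ is continuous in $\varphi$, this shows that $\mathscr E'$ is typical. □

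PROOF OF THEOREM 2.

STEP 1. *The upper bound.*

Identify $\mathbb R^{2d}$ with the interior of $[0,1]^{2d}$ by a uniformly continuous homeomorphism. Let $\mathscr E$ consist of the maps $u\mapsto G(u,0)$, where $G$ is a homeomorphism of $\mathbb R^d\times\mathbb R^d$. Given a fold $\varphi$, extend it continuously to $\mathbb R^d$. For $\tau>0$,

$$G_\tau(u,v)=G(\varphi(u)+v,\ \tau u)$$

is again a homeomorphism, and $G_\tau(u,0)\to G(\varphi(u),0)$ uniformly on $Q$ as $\tau\to0$. Hence $\mathscr E$ is foldable.

STEP 2. *A fold that identifies antipodal points.*

Put $k=d-1$ if $d\in\{1,2,3,4,7,8\}$, and $k=\lfloor(d-1)/2\rfloor$ otherwise. We claim that there is an immersion $\iota$ of the sphere $S^k$ into $\mathbb R^d$, with trivial normal bundle, such that $\iota(-s)=\iota(s)$.

If $2k<d$, compose the covering $S^k\to\mathbb RP^k$ with an immersion of $\mathbb RP^k$ into $\mathbb R^d$, which exists by Whitney's theorem. The normal bundle over $S^k$ is stably trivial and has rank greater than $k$, so it is trivial. This case includes $d=1$.

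In the remaining cases we use the theorem of Hirsch (1959): a closed $k$-manifold immerses in $\mathbb R^{k+1}$ if the sum of its tangent bundle and some line bundle is trivial. This applies to the parallelizable spaces $\mathbb RP^1$, $\mathbb RP^3$ and $\mathbb RP^7$, and to their hypersurfaces $\mathbb RP^2$ and $\mathbb RP^6$. The normal line bundle of the resulting immersed sphere is orientable, hence trivial. The claim follows.

Place a round copy of $S^k$ in the interior of $Q$. It has a neighborhood of the form $S^k\times\mathbb R^{d-k}$, so $\iota$ extends to a local diffeomorphism near $S^k$. Rescale its values into the interior of $Q$, and extend it from a smaller closed neighborhood to a fold $\varphi$.

Let $W=\{w\in\mathbb R^d:|w|\le\rho\}$. For small $\rho>0$, the local inverses of $\varphi$ give a continuous map $\sigma:S^k\times W\to Q$ with

$$\sigma(s,0)=s,\qquad\varphi(\sigma(s,w))=\varphi(s)+w,\qquad\sigma(s,w)\ne\sigma(-s,-w). \tag{7}$$

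STEP 3. *The lower bound.*

Let $g$ belong to a foldable set of embeddings into $[0,1]^p$. The set $Q_\rho=\{a:a+W\subset Q\}$ is compact and convex, and it contains $\varphi(S^k)$. Fix $a_0\in Q_\rho$, and put

$$\Gamma(a,w)=g(a+w)-g(a-w),\qquad\beta=\min_{a\in Q_\rho,\ |w|=\rho}|\Gamma(a,w)|>0.$$

By foldability there is an embedding $e$ with $\|e-g\circ\varphi\|<\beta/2$.

We define a map $\Psi$ on the boundary of the product of the unit ball of $\mathbb R^{k+1}$ with $W$. For $s\in S^k$ and $w\in W$, let

$$\Psi(s,w)=e(\sigma(s,w))-e(\sigma(-s,-w)).$$

This is nonzero by (7). Since $\varphi(-s)=\varphi(s)$, the remainder $R(s,w)=\Psi(s,w)-\Gamma(\varphi(s),w)$ satisfies $|R|<\beta$. For $|w|=\rho$ and $0\le\tau\le1$, let

$$\Psi(\tau s,w)=\Gamma\big(\tau\varphi(s)+(1-\tau)a_0,\ w\big)+\tau R(s,w).$$

This is also nonzero. It agrees with the first definition at $\tau=1$ and does not depend on $s$ at $\tau=0$.

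Both expressions change sign when $(s,w)$ is replaced by $(-s,-w)$. Thus $\Psi$ is a continuous odd map from a sphere of dimension $d+k$ into $\mathbb R^p\setminus\{0\}$. The Borsuk–Ulam theorem gives $p\ge d+k+1$. This equals $2d$ in the six listed dimensions and $\lceil3d/2\rceil$ otherwise. □

PROOF OF THEOREM 3. (a) Let $\mathscr C_N$ be the set of $f$ with $\|f\|\le N$ that satisfy (4), with $L^*$ in place of $L$, for all $j\ge N$. This set is closed, bounded and equicontinuous on $J\times Q$, hence compact. Its members are embeddings, and $M_\Omega\subset\bigcup_N\mathscr C_N$. It therefore suffices to treat any countable union of compact sets $\mathscr C_N$ of embeddings.

Take $D=Q$. Cover each $\mathscr C_N$ by finitely many nonempty compact subsets of diameter at most $1/2$. These are the children of the root. The children of a set $\mathscr C$ of depth $k$ are finitely many nonempty compact subsets of diameter at most $2^{-k-1}$ that cover it. The node $\mathscr C$ carries $H(\mathscr C,0)$ and one member of $\mathscr C$.

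Proposition 1 applies. The limit $f^*$ is the common point of the nested sets along the true path, so it is an embedding. Each of these sets contains a map whose range includes $K$. Hence $K\subset f^*(Q)$.

(b) By Theorem 1(b) it suffices to show that $M_\Omega$ is not meager. Let $O_1\supset O_2\supset\cdots$ be dense open subsets of $C(Q,\mathscr B)$. We find a member of $M_\Omega$ in their intersection.

There is a dense sequence $h_1,h_2,\dots$ such that $h_i$ satisfies (4) without the terms $2^{-j}$ and with a constant $\Lambda_i\ge1$ in place of $L_j$. For example, take polynomials in $(t,u)$ of degree at most $N$ and add small positive multiples of $\sum_ru^{(r)}t^{N+r}$.

Choose $L_j^*$ so large that for each $i\le j$ the set $O_j$ contains some $h_{i'}$ with

$$\Lambda_{i'}\le L_j^*,\qquad\|h_{i'}-h_i\|\le2^{-j-2}/\Lambda_i.$$

Since $\Omega$ is not dominated, some $L\in\Omega$ has $L_j\ge L_j^*$ infinitely often.

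Start with $i_0=1$ and $j_0=0$. Given $i_k$ and $j_k$, choose $j_{k+1}>\max(i_k,j_k)$ with $L_{j_{k+1}}\ge L^*_{j_{k+1}}$, and put $\eta_k=2^{-j_{k+1}-2}/\Lambda_{i_k}$. For $k\ge1$, take $j_{k+1}$ so large that $\eta_k\le\eta_{k-1}/2$ and the closed ball of radius $2\eta_k$ about $h_{i_k}$ lies in $O_{j_k}$. Then choose $h_{i_{k+1}}\in O_{j_{k+1}}$ within $\eta_k$ of $h_{i_k}$, with $\Lambda_{i_{k+1}}\le L_{j_{k+1}}$.

The limit $f$ of the $h_{i_k}$ satisfies $\|f-h_{i_k}\|\le2\eta_k$, so it lies in every $O_j$. For $k\ge1$ and $j_k\le j<j_{k+1}$ we have $\Lambda_{i_k}\le L_j$ and $4\eta_k\Lambda_{i_k}\le2^{-j}$. Comparing $f$ with $h_{i_k}$ now gives (4). □

PROOF OF PROPOSITION 2. Let $Q=[0,1]$, and let all parameter distributions be uniform.

(a) The set $O_k$ of $f\in C(Q,\mathscr B)$ such that $P^m_{f,F}(\hat p_m\ge k)>1/2$ for some $m\ge k$ is open. Given $f_0$, let $\varphi$ be the first coordinate on $[0,1]^k$, and choose an embedding $f'$ close to $f_0\circ\varphi$. Under $f'$ we have $P(\hat p_m\ge k)\to1$, so Lemma C gives a member of $O_k$ close to $f_0$. Thus $\bigcap_kO_k$ is residual, and on this set $\hat p_m$ is not bounded in probability.

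(b) Suppose that such a rule exists. Let $\varphi$ be the fold with slopes $3,-3,3$ on the three thirds of $[0,1]$. It preserves the uniform distribution. Record thirds as in Lemma C. Let $E_m$ be the event that individual $i$ is recorded in the $i$th third for $i=1,2,3$, and that the rule does not name individual 2.

When the thirds of the $\theta_i$ are recorded, $P(E_m)\to0$ for every embedding. When the thirds of the $\varphi(\theta_i)$ are recorded, $\liminf P(E_m)\ge3^{-6}$ for every embedding. Indeed, with probability $3^{-6}$ the records are as required while $\theta_1$ and $\theta_3$ lie in the first third and $\theta_2$ lies in the last.

As in (a), Lemma C shows that the $f$ with $P(E_m)>3^{-7}$ for some $m\ge k$, under the first way of recording, form a dense open set. Some embedding lies in all these sets, which contradicts $P(E_m)\to0$. □
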